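# Covering Without a Radius: The Minimax Cost of Label-Free Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** *ProbCover* chooses examples to annotate by covering an unlabeled pool with balls of radius $\delta$. The right radius depends on labels that are not yet available. We study how far a rule that sees no labels can go toward serving all radii at once. The rule selects $b$ points in expectation, and its expected coverage of the pool at radius $c\delta$ is compared with that of the best $k$ balls of radius $\delta$. As $k$ and $b/k$ grow, the minimax shortfall is $(\frac12+o(1))\frac kb$ for $c=1$, at least $(\frac13-o(1))\frac kb$ for every $c<2$, and $(\frac14+o(1))\frac kb$ for every $c\ge2$. Random selection has constant $\frac1e$ when $c\geq2$, so in this worst-case sense no label-free rule improves on it by more than a factor $4/e$. The lower bound $\frac14$ holds on the real line. With $\ell$ classes it transfers, up to a factor $1-1/\ell$, to the classification error of any learner. The matching upper bound comes from *PerronCover*, a new sampler that draws from the leading eigenvector of a growing neighborhood graph. It works in every metric space and needs neither $\delta$ nor $k$.

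## 1 Introduction

When only a few examples can be annotated, the choice of examples is usually made from the geometry of the unlabeled data. Yehuda, Dekel, Hacohen and Weinshall [1] gave this practice a simple foundation. They bound the error of the nearest-neighbor classifier by two terms: the mass farther than $\delta$ from the labeled set, and the mass within $\delta$ of another class. Their algorithm, *ProbCover*, fixes $\delta$ and greedily reduces the first term.

The second term depends on the labels, and hence so does the best $\delta$. In [1] the radius is chosen by a clustering heuristic, and the authors suggest that a softer objective might remove it altogether. We ask what removing it must cost, whatever objective is used.

We compare a label-free rule that selects $b$ points with an oracle that is told $\delta$ and selects the best $k$ points. The rule is credited with its coverage at radius $c\delta$, where $c\ge1$ is a *slack*. Its *regret* is its expected shortfall at the worst $\delta$. The table gives the worst-case regret in units of $k/b$, as $k\to\infty$ and $b/k\to\infty$. Budgets are in expectation, and coverage is measured on the pool.

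| Rule | Slack | Regret | Where |
|---|---|---|---|
| best label-free | $c=1$ | $1/2$ | Theorem 3 |
| best label-free | $1<c<2$ | between $1/3$ and $1/2$ | Theorems 2, 3 |
| best label-free | $c\ge2$ | $1/4$ | Theorems 1, 4 |
| random selection | $c\ge2$ | $1/e$ | Proposition 1 |

Thus the constant $\frac14$ cannot be improved by any amount of slack, and $2$ is the least slack that attains it. The loss is substantial at low budgets: for $c\ge 2$ and $b=k\to\infty$, the minimax regret tends to a quarter of the pool.

Section 2 proves the lower bounds and treats the case $c=1$. Section 3 presents the sampler. It rests on a fact of independent interest: every metric space with $m>b$ points has a random subset of expected size $b$ such that, in each set $Q$, on average at most $m/(4b)$ points are farther than $\operatorname{diam}Q$ from the subset.

**Relation to prior art.** Bae, Noh and Sutherland [2] showed empirically that *ProbCover* is sensitive to $\delta$, and proposed the soft-coverage method *MaxHerding*. Our lower bounds apply to it, to *ProbCover* with its radius heuristic, and to *TypiClust* [3] and *Coreset* [4] on a fixed embedding. They do not apply to methods such as *DCoM* [5], which use the labels already received. Bhusal et al. [6] study the separate question of how coverage of a sample generalizes.

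The upper bound $k/(eb)$ for random selection is the standard missing-mass calculation, as in Berend and Kontorovich [7]. The closest earlier work we know is by Harris et al. [8]. Their rounding theorem (Theorem 2.8), applied to the uniform fractional solution, selects a point within $9\delta$ of $x$ with probability at least $\min\{1,bp\}$, where $p$ is the mass of the $\delta$-ball at $x$. This implies regret $k/(4b)$ at slack $10$, using at most $b$ points. We reach the optimal slack $2$ and prove the constant optimal.

Two ingredients of our sampler are borrowed. Growing balls until a quota is reached comes from *Greedy Capture* [9] and its randomized version [10]. Keeping inclusion probabilities a martingale comes from the splitting and local pivotal methods of survey sampling [11, 12]. To our knowledge, applying the quota to an eigenvalue and drawing from its eigenvector are new.

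**Summary of contribution**

(i) A lower bound of about $k/(4b)$ on the regret of every label-free rule at every slack, with a counterpart for classification error.

(ii) *PerronCover*, which has regret at most $k/(4b)$ at slack $2$ for all $k$ at once. Its budget holds in expectation, and a hard cap costs a factor $1+o(1)$ as $b\to\infty$.

(iii) A proof that no slack below $2$ attains this constant, and the asymptotically exact regret without slack.

## 2 Theoretical Analysis

Section 2.1 defines regret and relates it to the error bound of [1]. Section 2.2 builds a pool on which each radius calls for different queries. Sections 2.3 and 2.4 show that the cost is higher when the slack is below $2$.

### 2.1 The Regret of a Label-Free Rule

**Notations.** A *pool* $X$ is a list of $m$ points in a Euclidean space, with repetitions allowed. Let $P$ be the uniform distribution on $X$, and let $B_\delta(x)$ be the closed ball of radius $\delta\ge0$. For $L\subseteq X$ write

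$$C(L,\delta)=\bigcup_{x\in L}B_\delta(x),\qquad \operatorname{cov}(L,\delta)=P(C(L,\delta)),\qquad \operatorname{OPT}_k(\delta)=\max_{K\subseteq X,\ |K|\le k}\operatorname{cov}(K,\delta).$$

Given a labeling $f$ of the space, the *purity* $\pi(\delta)$ is the $P$-mass of the points $x$ for which $f$ is constant on $B_\delta(x)$. Let $\operatorname{err}(L)$ be the error under $P$ of the nearest-neighbor (1-NN) classifier trained on $L$, with $\operatorname{err}(\emptyset)=1$. Theorem 1 of [1] states that, for all $L$ and $\delta$,

$$\operatorname{err}(L)\le(1-\operatorname{cov}(L,\delta))+(1-\pi(\delta)).\tag{1}$$

**Definition 2.1.** A *label-free rule with budget $b$* assigns to each pool a random set $L\subseteq X$, chosen without access to $f$, such that $\mathbb E|L|\le b$.

**Definition 2.2.** The *regret* of $L$ against $k$ balls at slack $c\ge1$ is

$$\operatorname{Reg}_{c,k}(L)=\sup_{\delta\ge0}\big(\operatorname{OPT}_k(\delta)-\mathbb E\operatorname{cov}(L,c\delta)\big).$$

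The *minimax regret* $R_c(k,b)$ is the supremum, over pools of all sizes and dimensions, of the least regret achievable with budget $b$. It is non-increasing in $c$.

By (1), every labeling satisfies

$$\mathbb E\operatorname{err}(L)\le\inf_\delta\big[(1-\operatorname{OPT}_k(\delta))+(1-\pi(c\delta))\big]+\operatorname{Reg}_{c,k}(L).\tag{2}$$

For $c=1$, the infimum is the best guarantee that (1) can give with $k$ labels.

### 2.2 A Lower Bound for Every Slack

Our pool consists of groups at different scales. At the scale of group $j$, all earlier groups fit in one ball, and all later groups are isolated points. Only queries inside group $j$ then matter.

**Lemma 1.** *Let $c\ge1$ and let $n,J,N$ be positive integers. There are radii $\delta_1,\dots,\delta_J$ and a pool on the line, made of $J$ groups of $n$ clumps of $N$ points each, with the following property. Define the $j$-blocks to be the union of the groups before $j$ (if $j>1$), each clump of group $j$, and each single point of the groups after $j$. Then every $j$-block has diameter at most $\delta_j$, and distinct $j$-blocks are at distance at least $4c\delta_j$.*

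*Proof.* Let $\Lambda=\max\{5cn+1,4cN\}$ and $\delta_j=\Lambda^j$. For $1\le i\le n$, clump $i$ of group $j$ is

$$\{(5ci+l/N)\,\delta_j:\ 0\le l<N\}.$$

It has diameter less than $\delta_j$. Group $j$ lies in $[5c\delta_j,\delta_{j+1}]$, so the groups before $j$ lie in $[0,\delta_j]$. The gap to the left of any clump of group $h\ge j$ is at least $(5c-1)\delta_h\ge4c\delta_j$. Within a clump of group $h>j$, consecutive points are $\delta_h/N\ge4c\delta_j$ apart. ∎

**Theorem 1.** *For all $c\ge1$, $k\ge2$ and $b\ge1$, already for pools on the line,*

$$R_c(k,b)\ \ge\ \beta(k,b):=\max_{J\in\mathbb N}\ \frac1J\Big(1-\frac{b}{J(k-1)}\Big)\ \ge\ \frac{k-1}{4b}\Big(1-\frac{(k-1)^2}{4b^2}\Big).$$

*If $k-1$ divides $2b$, then $\beta(k,b)=(k-1)/(4b)$.*

*Proof.* Use Lemma 1 with $n=k-1$, so that $m=nJN$. A ball of radius $\delta_j$ or $c\delta_j$ at a pool point covers exactly the $j$-block of that point. The groups up to $j$ form at most $k$ blocks, so $\operatorname{OPT}_k(\delta_j)\ge j/J$.

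Let $H_j$ be the number of clumps of group $j$ that meet $L$. The blocks that meet $L$ have mass at most $(j-1)/J+H_j/(nJ)+|L|/m$. Therefore

$$\operatorname{OPT}_k(\delta_j)-\operatorname{cov}(L,c\delta_j)\ \ge\ \frac1J\Big(1-\frac{H_j}{n}\Big)-\frac{|L|}{m}.\tag{3}$$

Since $\sum_jH_j\le|L|$, some $j$ has $\mathbb EH_j\le b/J$. Taking expectations in (3) and letting $N\to\infty$ proves the first inequality.

For the remaining claims put $a=2b/n$. Then

$$\frac1J\Big(1-\frac b{Jn}\Big)=\frac n{4b}\Big(1-\Big(\frac{J-a}J\Big)^2\Big).$$

For $J=\lceil a\rceil$ we have $0\le(J-a)/J\le1/a$, and this ratio vanishes if $a$ is an integer. ∎

The same pool separates actual classification errors, so a sharper version of (1) cannot remove the loss.

**Corollary 1.** *Fix $c,k,b$ as above, a number of classes $\ell\ge2$, and $\varepsilon>0$. There is a pool on the line with the following property. For every label-free rule with budget $b$, and every learner that sees the pool and the queried labels, there are a radius $\delta$ and a labeling with $\pi(c\delta)=1$ for which the learner's expected error is at least*

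$$\operatorname{err}(K)+(1-1/\ell)\,\beta(k,b)-\varepsilon.$$

*Here $K$ is the set chosen by ProbCover with radius $\delta$ and budget $k$.*

*Proof.* Take the maximizing $J$, a large $N$, and the index $j$ from the preceding proof. Let $\delta=\delta_j$. Give the $j$-blocks independent uniform labels, and label the rest of the line by the nearest pool point. Since blocks are $4c\delta$ apart, $\pi(c\delta)=1$.

The label of a block that misses $L$ is independent of everything the learner sees. Averaged over labelings, its error is therefore at least $(1-1/\ell)(1-\mathbb E\operatorname{cov}(L,c\delta))$.

*ProbCover* repeatedly adds the ball that covers the most new points. Here it takes the largest blocks, so it attains $\operatorname{OPT}_k(\delta)$. Its 1-NN classifier is correct on those blocks, so its average error is exactly $(1-1/\ell)(1-\operatorname{OPT}_k(\delta))$. Subtract, apply (3), and fix a labeling for which the difference is at least its average. ∎

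**Proposition 1.** *For $c\ge2$, a set of $b$ independent uniform draws has regret at most $k/(eb)$ on every pool. Its worst-case regret is $(\frac1e-o(1))\frac kb$ as $k\to\infty$ and $b/k\to\infty$.*

*Proof.* A $\delta$-ball of mass $p$ is covered at radius $2\delta$ once a draw falls in it. Its expected uncovered mass is thus at most $pe^{-pb}\le1/(eb)$. Sum over $k$ optimal balls.

For the lower bound, use (3) with $J=\lceil b/n\rceil$. Each clump has mass at most $1/b$, so it is missed with probability at least $(1-1/b)^b$. The regret is at least $(1-1/b)^b/J-b/m$, and $m$ can be arbitrarily large. ∎

**Discussion.** We measure regret additively because no multiplicative guarantee on the uncovered mass is possible. To see this, take $J=\lceil2b/n\rceil$ in Lemma 1, give each clump of group $j$ exactly $M^{J-j}$ equally spaced points, and enlarge $\Lambda$ accordingly. For some $j$, the rule misses at least half of group $j$ in expectation. The oracle at $\delta_j$ misses only the later groups, whose total mass is at most $1/(M-1)$ times that of group $j$. The factor $(M-1)/2$ is unbounded for every fixed $b$.

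### 2.3 Slack Below Two

When $c<2$, a point near one end of a ball does not cover the opposite end. We use this to make the same points demand queries at two consecutive scales.

**Theorem 2.** *Let $1\le c<2$, $k\ge4$, $b\ge 1$ and $n=\lfloor(k-1)/3\rfloor$. Already for pools on the line,*

$$R_c(k,b)\ge\frac n{b+2n}.$$

*Proof.* Let $J=\lceil b/n\rceil$, let $N$ be large, and put

$$\Lambda=\max\{10n+1,\ 2N+1,\ 2/(2-c)\},\qquad\delta_t=\Lambda^t.$$

For $1\le j\le J$, group $j$ consists of $n$ *dumbbells*. Dumbbell $i$ consists of the center $o=10i\delta_{j+1}$ and the two clumps

$$\{o+(\delta_{j+1}-l\delta_j/N):0\le l<N\},\qquad\{o-(\delta_{j+1}-l\delta_j/N):0\le l<N\}.$$

The pool has $m=nJ(2N+1)$ points. Group $j$ lies in $[9\delta_{j+1},\delta_{j+2}]$, and each of its dumbbells is at distance at least $8\delta_{j+1}$ from the rest of the pool.

Consider the scales $t=1,\dots,J+1$. At scale $t$, call the groups $j\le t-2$ *old*. They lie in $[0,\delta_t]$, so the oracle covers them with one ball of radius $\delta_t$. It covers the dumbbells of group $t-1$ with $n$ more balls, and the clumps of group $t$ with $2n$ more, whenever these groups exist. This uses at most $k$ balls. Summed over $t$, the oracle covers at least $4nJN$ non-old points, because every clump point is counted twice.

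We now count the non-old points within $c\delta_t$ of a selected point $x$ of group $j$.

- If $t<j$, there is only $x$ itself, since $\delta_j/N>2\delta_t$.
- If $t=j$, there are $N$ when $x$ is in a clump and $1$ when $x$ is a center. Indeed, a center is more than $\delta_{j+1}-\delta_j\ge2\delta_j$ from its clumps.
- If $t=j+1$, there are at most $N+1$ when $x$ is in a clump, since the opposite clump is farther than $2\delta_{j+1}-2\delta_j\ge c\delta_{j+1}$. There are $2N+1$ when $x$ is a center.
- If $t\ge j+2$, there are none, since non-old points are at least $8\delta_t$ away.

For either kind of $x$, the total over $t$ is at most $2N+J+1$. Hence

$$\sum_{t=1}^{J+1}\big(\operatorname{OPT}_k(\delta_t)-\mathbb E\operatorname{cov}(L,c\delta_t)\big)\ \ge\ \frac{4nJN-b(2N+J+1)}{nJ(2N+1)}.$$

As $N\to\infty$ the right side tends to $2-b/(nJ)\ge1$. So $R_c(k,b)\ge1/(J+1)\ge n/(b+2n)$. ∎

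### 2.4 No Slack

**Theorem 3.** *For all $b\ge k\ge1$,*

$$\frac k{2(b+k)}\le R_1(k,b)\le\frac k{2b}.$$

The proof is in App. A. The upper bound takes the union of optimal covers at a randomly shifted grid of coverage levels. It requires exact solutions of *Max Probability Cover*, and we do not claim that it is efficient. The lower bound uses high-dimensional pools in which the best centers change with every small increase in the radius.

## 3 Method: *PerronCover*

Suppose each point is selected with probability $b/m$. Under independent selection, a small cluster of mass $p$ is missed with probability about $e^{-bp}$. If two of its points are never selected together, this probability falls to $1-bp$. The maxima of $pe^{-bp}$ and $p(1-bp)$ are $1/(eb)$ and $1/(4b)$. The difficulty is to obtain the second value for all clusters at once, when they overlap and have different diameters.

### 3.1 Spectral Algorithm

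Like *ProbCover*, the algorithm selects a vertex of a neighborhood graph and discards its neighbors. It lets the graph grow instead of fixing a radius. For a symmetric nonnegative matrix $A$ and a set $R\subseteq X$, let $\lambda(A_R)$ be the largest eigenvalue of the principal submatrix on $R$, with $\lambda(A_\emptyset)=0$. We assume $b<m$, since otherwise we can select the whole pool.

> **Algorithm 1: *PerronCover***
>
> **Input:** pool $X$, budget $b$, and an ordering of all pairs of pool points (by default, by increasing distance).
>
> 1. Set $q\leftarrow m/b$, $R\leftarrow X$, $L\leftarrow\emptyset$, $A\leftarrow I$.
> 2. For each pair $\{x,x'\}$ in order, raise $A_{xx'}=A_{x'x}$ continuously from $0$ to $1$. Whenever $\lambda(A_R)=q$, including at the value $1$, pause and repeat the following *draw* until $\lambda(A_R)<q$:
>    - Take a probability vector $\nu$ on $R$ with $A_R\nu=q\nu$.
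>    - Sample $y\sim\nu$ and add it to $L$.
>    - Remove each $z\in R$ from $R$ independently with probability $A_{yz}$.
> 3. With probability $|R|/q$, add one uniformly random point of $R$ to $L$.
>
> **Output:** $L$.

The algorithm is well defined. The eigenvalue starts at $1<q$, changes continuously as an entry grows, and cannot increase when $R$ shrinks. So $\lambda(A_R)\le q$ throughout. The vector $\nu$ exists by the Perron–Frobenius theorem. Each draw removes $y$ itself, so there are at most $m$ draws. At step 3 all entries of $A$ equal $1$, so $|R|=\lambda(A_R)<q$.

Between draws, $R$ is fixed and $\lambda(A_R)$ is non-decreasing, so the next draw can be located by bisection. Our analysis assumes exact arithmetic.

### 3.2 Bounding the Regret

The eigenvector equation says that a point, given that a draw removes it, is the selected point with probability exactly $1/q$.

**Lemma 2.** *Conditioned on the history up to any moment before step 3, each point then in $R$ ends in $L$ with probability $1/q$.*

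*Proof.* We use backward induction on the finite tree of executions. The claim holds at step 3. In a draw, a point $z\in R$ is selected with probability $\nu_z$, and it is removed with probability

$$\sum_{y\in R}\nu_yA_{yz}=q\nu_z.\tag{4}$$

Only points still in $R$ can be selected later. So $z$ ends in $L$ with probability $\nu_z+(1-q\nu_z)/q=1/q$. ∎

**Lemma 3.** *Let $G$ be the graph formed by an initial segment of the ordering, and let $Q$ be a clique of $G$. Call a point served if it is in $L$ or is adjacent in $G$ to a point of $L$. The expected number of unserved points of $Q$ is at most $q/4$.*

*Proof.* Condition on the history up to the moment when all pairs of $G$ have been processed. So far the off-diagonal entries of $A$ are positive only on edges of $G$. Every point outside $R$ is therefore served. Let $U=Q\cap R$ at this moment, and let $u=|U|$.

From now on, $A_{yz}=1$ for all $y,z\in U$. A draw that selects a point of $U$ removes all of $U$, and step 3 selects at most one point. Hence the events $\{z\in L\}$ for $z\in U$ are disjoint. By Lemma 2, one of them occurs with probability exactly $u/q$.

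If one occurs, all of $Q$ is served. Otherwise at most $u$ points of $Q$ are unserved. The conditional expectation is at most $u(1-u/q)\le q/4$. ∎

**Theorem 4.** *On a pool in any metric space, PerronCover selects each point with probability $b/m$, so $\mathbb E|L|=b$. Every $Q\subseteq X$ of diameter at most $r$ satisfies*

$$\mathbb E\,P\big(Q\setminus C(L,r)\big)\le\frac1{4b}.\tag{5}$$

*Consequently, for all $k\ge1$ and $\delta\ge0$,*

$$\mathbb E\operatorname{cov}(L,2\delta)\ge\operatorname{OPT}_k(\delta)-\frac k{4b}.\tag{6}$$

*Proof.* The first claim is Lemma 2 at the start of the algorithm. The pairs at distance at most $r$ form an initial segment of the ordering, and $Q$ is a clique in it. Lemma 3 gives (5), since $q/(4m)=1/(4b)$. For (6), apply (5) with $r=2\delta$ to the pool points in each of $k$ optimal balls, and sum. ∎

Together with Theorem 1, this gives

$$\beta(k,b)\le R_c(k,b)\le\frac k{4b}\qquad\text{for all }c\ge2.$$

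When $k-1$ divides $2b$, the two sides differ by exactly $1/(4b)$.

**Corollary 2.** *For every labeling, the output of PerronCover satisfies*

$$\mathbb E\operatorname{err}(L)\le\inf_{k,\delta}\Big[(1-\operatorname{OPT}_k(\delta))+(1-\pi(2\delta))+\frac k{4b}\Big].$$

*Proof.* Combine (2) and (6). ∎

**Discussion.** The same sample also competes with soft coverage objectives, such as those of [2]. For a non-increasing $\varphi:[0,\infty)\to[0,1]$, let $S_\varphi(L)$ be the $P$-average of $\varphi(\operatorname{dist}(x,L))$, with $S_\varphi(\emptyset)=0$. On the finite set of pool distances and their halves, write $\varphi(d)=\sum_i\alpha_i\mathbf 1[d\le r_i]$ with $\alpha_i\ge0$ and $\sum_i\alpha_i\le1$. Summing (6) with these weights gives

$$\mathbb E\,S_{\varphi(\cdot/2)}(L)\ge\max_{|K|\le k}S_\varphi(K)-\frac k{4b}.$$

### 3.3 Capping the Budget

The number of points selected by *PerronCover* is random. A hard cap does not change the leading constant.

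**Theorem 5.** *For every sufficiently large integer $b$, there is a label-free rule that always selects at most $b$ points and satisfies (5) and (6) with $1/(4b)$ replaced by $(1+O(b^{-1/3}\log b))/(4b)$. The implied constant is absolute.*

The proof is in App. B. By (4), a draw removes $q$ points on average. We change the ordering so that no draw removes too many, which makes the number of draws concentrate. A small independent sample handles the dense neighborhoods that the new ordering postpones.

## 4 Summary and Discussion

A label-free rule can dispense with the covering radius, but it must give up about $k/(4b)$ of coverage on some pools. *PerronCover* loses no more than $k/(4b)$ once the radius is doubled, and no smaller slack attains this constant. For $c\ge2$ and large $k$ and $b/k$, matching the worst-case regret of random selection therefore takes a fraction $e/4\approx0.68$ of its labels.

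These are worst-case statements. The pools of Theorem 1 use about $2b/k$ widely separated scales, and a rule may gain much more over random selection on a particular dataset. The results show that a better uniform guarantee needs an assumption on the data or feedback from the labels.

Three questions remain open: (i) the exact constant for $1<c<2$; (ii) whether (6) holds for every $b$ with a hard cap and no lower-order loss; (iii) whether one nested sequence of queries can satisfy (6) for all budgets at once.

# Appendix

## A The Regret Without Slack

We prove Theorem 3.

### A.1 Upper Bound

The function $\operatorname{OPT}_k$ is a non-decreasing, right-continuous step function that reaches $1$. For $v\in(0,1]$, let $\delta(v)$ be the least radius with $\operatorname{OPT}_k(\delta(v))\ge v$, and let $K_v$ be an optimal set at that radius.

Put $\Delta=k/b$, draw $\theta$ uniformly from $[0,\Delta)$, and let $\Gamma=\theta+\Delta\mathbb Z$. Select

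$$L=\bigcup_{v\in\Gamma\cap(0,1]}K_v.$$

The expected number of grid points in $(0,1]$ is $1/\Delta$, so $\mathbb E|L|\le b$.

Fix $\delta$, and let $v$ be the largest point of $\Gamma$ not exceeding $\operatorname{OPT}_k(\delta)$. If $v>0$, then $\delta(v)\le\delta$, so $\operatorname{cov}(L,\delta)\ge v$. The same inequality is trivial if $v\le0$. The difference $\operatorname{OPT}_k(\delta)-v$ is uniform on $[0,\Delta)$. The regret is therefore at most $\Delta/2=k/(2b)$. ∎

### A.2 Lower Bound

Fix integers $T\ge2$ and $N\ge1$. A *chain* in $\mathbb R^T$ consists of $N$ copies of each basis vector $e_1,\dots,e_T$, which we call *sites*, and one copy of each point

$$y_i=\frac1T\sum_{l\le i}e_l,\qquad1\le i\le T.$$

For $1\le j\le T$, define $\delta_j\in(0,1)$ by $\delta_j^2=1+j/T^2-2/T$. Since

$$\|y_i-e_l\|^2=1+\frac i{T^2}-\frac2T\mathbf 1[l\le i],$$

the point $y_i$ covers $e_l$ at radius $\delta_j$ exactly when $l\le i\le j$. A site covers no other site at these radii.

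The pool consists of $k$ far-apart translates of a chain. At radius $\delta_j$, the oracle covers $j$ sites in each chain by choosing its copy of $y_j$.

Suppose $L$ has $s$ points in a given chain. Let $i(j)$ be the largest $i\le j$ with $y_i\in L$, or $0$ if there is none. At radius $\delta_j$, the set $L$ covers at most $i(j)+s$ sites of this chain. The function $i(\cdot)$ splits $\{0,\dots,T\}$ into at most $s+1$ intervals on which it is constant, with lengths $g_r$ summing to $T+1$. By Cauchy–Schwarz,

$$\frac1T\sum_{j=1}^T(j-i(j))=\frac1T\sum_r\frac{g_r(g_r-1)}2\ \ge\ \frac{(T+1)^2}{2T(s+1)}-\frac{T+1}{2T}\ \ge\ \frac T{2(s+1)}-1.$$

Averaged over the chains and the randomness of $L$, the value of $s$ is at most $b/k$. By Jensen's inequality, the expected shortfall in sites, averaged over chains and over $j$, is at least

$$\frac T{2(b/k+1)}-1-\frac bk.$$

Each site has mass $N/(kT(N+1))$, and the points $y_i$ have total mass $1/(N+1)$. Letting $N\to\infty$ and then $T\to\infty$ gives $R_1(k,b)\ge k/(2(b+k))$. ∎

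## B A Hard Cap on the Budget

We prove Theorem 5, assuming as before that $b<m$. Set

$$D=b^{1/3},\qquad s=\lceil3b^{2/3}\ln b\rceil,\qquad b'=b-2s,\qquad h=b'+s,\qquad q=m/b',$$

where $b$ is large enough that $b'\ge b/2$.

**The rule.** Number the pool points from $1$ to $m$. Call a pair $\{x,z\}$ at distance $d$ *light* if each of $B_d(x)$ and $B_d(z)$ contains at most $Dq$ pool points. List the light pairs first, by increasing distance. Then list all other pairs, in increasing order of their larger index.

Run Algorithm 1 with this ordering and budget $b'$, and call its output $L_1$. Let $L_2$ consist of $s$ independent uniform draws from the pool. The rule returns $L_2$ together with the first $h$ points of $L_1$, or all of $L_1$ if it has fewer. This is at most $b$ points.

**Lemma 4.** $\Pr(|L_1|>h)\le b^{-2}$.

*Proof.* We first show that a draw removes at most $(D+2)q$ points. The selected point $y$ and its light neighbors number at most $Dq$. Indeed, if $y$ has a light neighbor, they all lie in the ball at $y$ given by its longest light pair.

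Suppose the draw occurs while a non-light pair with larger index $i$ is being processed. Every point joined to $y$ by a non-light pair with positive entry has index at most $i$. The points of $R$ with index below $i$ span an all-ones submatrix of $A$. Since $\lambda(A_R)\le q$, there are at most $q$ of them. The draw therefore removes at most $Dq+q+1\le(D+2)q$ points.

Let $Y_t$ be the number of points removed by draw $t$, divided by $q$. Put $Y_t=1$ if there is no such draw. Summing (4) over $z$ shows that $Y_t$ has conditional mean $1$ given the earlier draws. Since $0\le Y_t\le D+2$, its conditional second moment is at most $D+2$. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get for every $\tau>0$

$$\mathbb E\big[e^{-\tau Y_t}\mid\text{earlier draws}\big]\le\exp\big(-\tau+\tau^2(D+2)/2\big).$$

If $|L_1|>h$, there were at least $h$ draws, and so $Y_1+\dots+Y_h\le m/q=h-s$. Markov's inequality with $\tau=s/(h(D+2))$ bounds the probability of this event by

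$$\exp\Big(-\frac{s^2}{2h(D+2)}\Big)\le\exp\big(-\tfrac32\ln^2b\big)\le b^{-2},$$

where we used $h\le b$ and $D+2\le3D$. ∎

*Proof of Theorem 5.* Let $Q\subseteq X$ have diameter at most $r$. Let $Q_0$ be the set of $z\in Q$ for which $B_r(z)$ contains at most $Dq$ pool points.

The light pairs of length at most $r$ form an initial segment of the ordering, and $Q_0$ is a clique in it. By Lemma 3,

$$\mathbb E\,P\big(Q_0\setminus C(L_1,r)\big)\le\frac1{4b'}.$$

A point $z\in Q\setminus Q_0$ has $P(B_r(z))>D/b'\ge D/b$. It therefore lies outside $C(L_2,r)$ with probability at most $e^{-sD/b}\le b^{-3}$. By Lemma 4, the set $L_1$ is truncated with probability at most $b^{-2}$. The returned set $L$ thus satisfies

$$\mathbb E\,P\big(Q\setminus C(L,r)\big)\le\frac1{4b'}+\frac2{b^2}=\frac{1+O(b^{-1/3}\log b)}{4b}.$$

Summing over $k$ optimal balls gives the corresponding form of (6). ∎
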